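# Detecting a Rapidly Approaching Object Before It Arrives

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem of raising an alarm before an approaching object arrives is studied. The observations are i.i.d. before the change point and follow an exploding process after it, and both laws are known. Let $S_n$ be the sum of the likelihood ratios of the first $1,2,\dots,n$ post-change observations. For every exploding process and every $\gamma$, an algorithm is given that has mean time to a false alarm at least $\gamma$ and stops by the time $S_n$ reaches $\gamma$. Conversely, no algorithm meeting this constraint detects within $n$ observations with worst-case probability above $\mathsf P(S_n\ge\varepsilon\gamma)+\varepsilon(1+\log n)$, for any $\varepsilon\in(0,1]$. No moment condition or limit is involved. The logarithm is necessary in general, and it is removed for independent observations whose likelihood ratios have no rare large jumps.

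For a known nondecreasing signal in Gaussian white noise with a finite time to impact, a necessary and sufficient condition is obtained for almost sure warning at every false alarm level. For the signal $c/\sqrt{\text{time to impact}}$, the condition is $c^2\ge2$. For the same signal with $0<c^2<8$, the mean time to a false alarm of the EX-CUSUM algorithm stays bounded as its threshold grows.

## 1. Introduction

In quickest change detection (QCD), an alarm must be raised soon after the law of a data stream changes, while false alarms are kept rare. Brucks, Banerjee, and Mishra [2] introduced *exploding processes* to describe the growing measurements caused by approaching debris or an approaching missile. They proposed the EX-CUSUM algorithm. Under moment conditions, and assuming that the average Kullback–Leibler divergence converges to some $I\in(0,\infty)$, they showed that it attains the optimal delay $(\log\gamma)/I$ to first order as the mean time to a false alarm $\gamma$ grows.

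In this limit the decision maker has unlimited time. An approaching object, however, arrives. Much of the evidence can come in the last moments, and an alarm after impact is useless. We therefore ask with what probability the alarm can be raised *in time*, and by which algorithm.

Let $L_k$ be the likelihood ratio of the first $k$ post-change observations. We show that the answer is governed by the law of
$$S_n=L_1+\cdots+L_n .$$
The pre-change law is known throughout. The post-change law is known except in Theorem 5.4.

1. **A false alarm inequality.** For every exploding process, $L_n$ can be replaced by the larger quantity $S_n$ in the EX-CUSUM statistic. With the same threshold $\gamma$, the mean time to a false alarm is still at least $\gamma$ (Theorem 5.1).

2. **The optimal probability of a timely alarm.** For a deadline of $n$ observations, this probability lies between $\mathsf P(S_n\ge\gamma)$ and $\mathsf P(S_n\ge\varepsilon\gamma)+\varepsilon(1+\log n)$. One algorithm attains the lower bound for all deadlines. For independent observations satisfying Condition 4.2, the additive term can be made independent of $n$ (Theorem 5.2).

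3. **Warning before impact.** For nondecreasing signals in Gaussian white noise with a given time to impact, we find the optimal probability up to an error that vanishes as $\gamma\to\infty$, uniformly over signals and deadlines (Theorem 6.1). Either warning is certain for every $\gamma$, or its optimal probability tends to zero. Theorem 6.3 decides which case holds for every such signal. Infinite Kullback–Leibler information is not sufficient, and EX-CUSUM can fail when certain warning is possible.

### 1.1 Earlier Work

The minimax formulations are due to Lorden [11] and Pollak [14]. Lai [9] developed a general first-order theory. Liang, Tartakovsky, and Veeravalli [10] extended it to nonlinear growth of the cumulative divergence. Hou et al. [5] treated uncertainty classes with a least favorable member, and Huang, Lee, and Xie [6] treated unknown evolutions by prediction. When the post-change law depends on the time since the change, the optimality guarantees in this line of work concern the mean delay as $\gamma\to\infty$.

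The probability of a timely alarm was studied by Bojdecki [1]. Moustakides [12] solved the minimax problem for a deadline of one observation. For i.i.d. post-change data and longer deadlines, Tajer and Heydari [17] characterized the optimal rule for an averaged criterion by optimal stopping, and proved asymptotic minimax optimality for growing deadlines. Our bounds are minimax, non-asymptotic, and uniform over exploding processes. This uniformity is what allows us to treat signals that blow up in finite time.

## 2. Model and Problem Formulation

### 2.1 Data Model

The observations take values in a Borel subset of $\mathbb R^d$, ordered coordinatewise. Under $\mathsf P_\infty$ they are i.i.d. with law $G$. Let $\mathsf P$, with expectation $\mathsf E$, be the law of the post-change sequence. We assume that under $\mathsf P$ the vector $(X_1,\dots,X_k)$ has a density $\Lambda_k$ with respect to $G^k$. Put
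$$L_0=1,\qquad L_k=\Lambda_k(X_1,\dots,X_k),\qquad S_n=\sum_{k=1}^nL_k .$$

**Definition 2.1.** The law $\mathsf P$ is *exploding* if, for every $k$:

- **(E1)** $\Lambda_k$ is nondecreasing in each argument;
- **(E2)** $\mathsf E\,\varphi(X_2,\dots,X_{k+1})\ge\mathsf E\,\varphi(X_1,\dots,X_k)$ for every bounded, measurable, nondecreasing $\varphi$.

In [2], the observations are independent, $X_k\sim f_{k-1}$, and $g\prec f_0\prec f_1\prec\cdots$ in monotone likelihood ratio order, where $g$ is the density of $G$. Each $f_k/g$ is then nondecreasing, which gives (E1). Likelihood ratio order implies stochastic order, which gives (E2). Both properties are preserved by mixtures, so Definition 2.1 also covers objects with a random trajectory.

### 2.2 Change Point Model

Under $\mathsf P_\nu$, the variables $X_1,\dots,X_{\nu-1}$ are i.i.d. with law $G$, and $(X_\nu,X_{\nu+1},\dots)$ is independent of them with law $\mathsf P$. We write
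$$L_k^\nu=\Lambda_k(X_\nu,\dots,X_{\nu+k-1}),\qquad S_n^\nu=\sum_{k=1}^nL^\nu_k .$$
An algorithm is a stopping time $\tau\ge1$ of the filtration $(\mathcal F_t)$ generated by the observations and, possibly, an independent random seed.

### 2.3 Problem Formulation

An alarm is timely if it uses at most $n$ post-change observations. The Lorden and Pollak versions of its probability are
$$\beta_{\rm Lor}(\tau,n)=\inf_\nu\ \operatorname{ess\,inf}\ \mathsf P_\nu(\tau<\nu+n\mid\mathcal F_{\nu-1}),$$
$$\beta_{\rm Pol}(\tau,n)=\inf_\nu\ \mathsf P_\nu(\tau<\nu+n\mid\tau\ge\nu).$$
Conditioning events of probability zero are omitted. Since $\beta_{\rm Lor}\le\beta_{\rm Pol}$, we prove guarantees for $\beta_{\rm Lor}$ and impossibility results for
$$\beta^*(n,\gamma)=\sup\{\beta_{\rm Pol}(\tau,n):\ \mathsf E_\infty\tau\ge\gamma\}.$$
We also consider the mean delays
$$\mathrm{WADD}(\tau)=\sup_\nu\operatorname{ess\,sup}\mathsf E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],$$
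$$\mathrm{SADD}(\tau)=\sup_\nu\mathsf E_\nu[\tau-\nu+1\mid\tau\ge\nu].$$
Throughout, $C$ denotes an absolute constant whose value may change from line to line.

## 3. Candidate Algorithm: Integrated EX-CUSUM

The EX-CUSUM algorithm with threshold $\log\gamma$ stops when $\max_{\nu\le t}L^\nu_{t-\nu+1}$ exceeds $\gamma$. We propose that each hypothesized change point should accumulate all of its past likelihood ratios:
$$\tau_\gamma=\inf\Big\{t\ge1:\ \max_{1\le\nu\le t}S^\nu_{t-\nu+1}\ge\gamma\Big\}. \tag{1}$$
In the model of [2], the statistic in (1) is
$$\max_{1\le\nu\le t}\ \sum_{s=\nu}^t\ \prod_{i=\nu}^s\frac{f_{i-\nu}(X_i)}{g(X_i)} .$$

The event $\{S_n^\nu\ge\gamma\}$ forces $\tau_\gamma<\nu+n$, and under $\mathsf P_\nu$ it is independent of $\mathcal F_{\nu-1}$. Hence
$$\beta_{\rm Lor}(\tau_\gamma,n)\ge\mathsf P(S_n\ge\gamma)\qquad\text{for all }n. \tag{2}$$

The difficulty is to control false alarms. The statistic can exceed the Shiryaev–Roberts sum $\sum_\nu L^\nu_{t-\nu+1}$, so the martingale comparison used in [2, 10] is unavailable. For i.i.d. post-change data, reversing $X_1,\dots,X_t$ turns $\{\tau_\gamma\le t\}$ into the corresponding event for the Shiryaev–Roberts rule. This use of time reversal is classical (see [15]). It does not apply to exploding processes, because the reversal of a growing signal is a fading one.

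## 4. Universal Bounds on the Performance

### 4.1 Lai's Argument and a Refinement

We use a change of measure as in [9], together with the standard averaging over change points (see [12, 17]).

Let $\mathsf E_\infty\tau\ge\gamma$. We may assume that this mean is finite. Otherwise we replace $\tau$ by $\min(\tau,M)$ for a large $M$, which neither decreases $\beta_{\rm Pol}$ nor increases SADD. Since $\mathsf P_j(\tau\ge j)=\mathsf P_\infty(\tau\ge j)$, the formula
$$\mathsf Q(\nu=j,\,A)=\frac{\mathsf P_j(A,\ \tau\ge j)}{\mathsf E_\infty\tau}$$
defines a joint law of the change point and the data. Under $\mathsf Q$ the post-change sequence has law $\mathsf P$. The delay $D=\tau-\nu+1$ satisfies
$$\beta_{\rm Pol}(\tau,n)\le\mathsf Q(D\le n),\qquad\mathsf E_{\mathsf Q}D\le\mathrm{SADD}(\tau).$$

**Lemma 4.1.** For all constants $y_1,\dots,y_n\ge0$,
$$\mathsf Q(D\le n)\le\mathsf P(L_k>y_k\text{ for some }k\le n)+\frac1\gamma\sum_{k=1}^ny_k. \tag{3}$$
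For all $x>0$ and $1\le m\le n$,
$$\mathsf Q(D\le m)\le\mathsf P(S_n\ge x)+\frac x\gamma\sum_{j=n-m+1}^n\frac1j. \tag{4}$$

*Proof.* If $H_\nu\ge0$ is $\mathcal F_{\nu+k-1}$-measurable for each $\nu$, then
$$\mathsf E_{\mathsf Q}[H_\nu;\,D=k]=\frac1{\mathsf E_\infty\tau}\sum_{\nu\ge1}\mathsf E_\infty[H_\nu L_k^\nu;\ \tau=\nu+k-1]. \tag{5}$$
This is at most $y/\gamma$ whenever $H_\nu L_k^\nu\le y$ for all $\nu$. Taking $H_\nu=\mathbf 1\{L_k^\nu\le y_k\}$ and summing over $k$ proves (3).

By the inequality between the harmonic and arithmetic means, $\mathsf P$-almost surely
$$\mathbf 1\{S_n<x\}\le\frac{x}{L_k+\dots+L_n}\le\frac x{(n-k+1)^2}\sum_{j=k}^n\frac1{L_j}.$$
Since $1/L_j$ is a $\mathsf P$-supermartingale,
$$\mathsf P(S_n<x\mid\mathcal F_k)\le\frac x{(n-k+1)L_k}.$$
Thus (5) gives $\mathsf Q(D=k,\ S_n^\nu<x)\le x/(\gamma(n-k+1))$. Summing over $k\le m$ proves (4). ∎

The classical argument is (3) with constant $y_k$. Combined with the guarantee for EX-CUSUM, it gives
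$$\mathsf P\Big(\max_{k\le n}L_k>\gamma\Big)\le\beta^*(n,\gamma)\le\mathsf P\Big(\max_{k\le n}L_k>\frac{\varepsilon\gamma}n\Big)+\varepsilon .$$
The two levels differ by a factor of order $n$. This gap grows without bound when a fixed physical signal is sampled faster.

### 4.2 A Bound That Is Uniform in the Deadline

The harmonic sum in (4) also grows with $n$, although slowly. We remove it under the following condition.

**Condition 4.2.** The observations are independent under $\mathsf P$. Put
$$\ell_k=L_k/L_{k-1},\qquad Z_k=\log\ell_k,\qquad d_k=\mathsf E\min\{1,(Z_k-Z_k')^2\},$$
where $Z'_k$ is an independent copy of $Z_k$. There is $B\ge1$ such that, for every $k$ with $d_k<1/B$,
$$\mathsf E\ell_k^2\le(1+Bd_k)(\mathsf E\ell_k)^2<\infty .$$

The condition prevents an almost constant $Z_k$ from having rare, very large values. It places no restriction on the other steps.

It holds with one absolute $B$ for all Gaussian mean shifts. For a shift $\mu$ at unit variance, $\mathsf E\ell_k^2/(\mathsf E\ell_k)^2=e^{\mu^2}$, and $d_k$ is at least a constant times $\min(1,\mu^2)$. It also holds if $|Z_k|\le M$ for all $k$, with $B$ depending only on $M$.

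We use Esseen's concentration inequality [4]: for independent $Z_1,\dots,Z_m$ and $\lambda\ge1$,
$$\sup_z\mathsf P\Big(z\le\sum_{k\le m}Z_k\le z+\lambda\Big)\le C\lambda\Big(\sum_{k\le m}d_k\Big)^{-1/2}. \tag{6}$$

**Lemma 4.3.** Assume Condition 4.2. For all $n\ge1$, $x>0$, and $0<\eta\le1/B$, there are constants $y_1,\dots,y_n\ge0$ such that
$$\sum_{k=1}^ny_k\le Cx\eta^{-13},\qquad\mathsf P(S_n<x,\ L_k>y_k\text{ for some }k\le n)\le CB\eta .$$

*Proof.* Let $t_1=1$, and let $t_{j+1}$ be the first $k>t_j$ with $d_{t_j+1}+\dots+d_k\ge\eta$, or $\infty$ if there is none. Consider the nonempty blocks $I_j=\{k\le n:\ t_j\le k<t_{j+1}\}$. For $k\in I_j$ put
$$m_k=\prod_{i=t_j+1}^k\mathsf E\ell_i,\qquad M_k=\frac{L_k}{L_{t_j}m_k},\qquad w_j=\sum_{i\in I_j}m_i,\qquad A_j=L_{t_j}w_j .$$
On $I_j$, the process $M_k$ is a mean-one martingale independent of $\mathcal F_{t_j}$. Condition 4.2 gives $\operatorname{Var}M_k\le e^{B\eta}-1\le2B\eta$. We discard three events.

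*Step 1.* The sum of $L_k$ over $I_j$ is $A_j$ times a convex combination of the $M_k$. By Chebyshev's inequality, this combination is below $1/2$ with probability at most $8B\eta$. Conditioning on the first $j$ with $A_j>2x$ gives
$$\mathsf P\Big(S_n<x,\ \max_jA_j>2x\Big)\le8B\eta .$$

*Step 2.* Let $J_0=\lceil2\eta^{-4}\rceil$. Consider $J=2^iJ_0$, with $i\ge0$ and $I_J$ nonempty. The variable $\max_{J\le j<2J}\log A_j$ is the sum of $\log L_{t_J}$ and a variable independent of it. Also, $\sum_{k\le t_J}d_k\ge(J-1)\eta\ge J\eta/2$. By (6),
$$\mathsf P\Big(2xJ^{-4}<\max_{J\le j<2J}A_j\le2x\Big)\le\frac{C\log J}{\sqrt{J\eta}} .$$
The sum of these bounds over $i$ is at most $C\log J_0/\sqrt{J_0\eta}\le C\eta$.

*Step 3.* By Doob's inequality, the probability that $\max_{k\in I_j}M_k>j^2/\eta$ for some $j$ is at most $2\eta$.

Put $a_j=1$ for $j<J_0$ and $a_j=16j^{-4}$ for $j\ge J_0$. On $\{S_n<x\}$, outside the three discarded events, $A_j\le2xa_j$ for every $j$. Therefore, for $k\in I_j$,
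$$L_k=A_jM_k\frac{m_k}{w_j}\le y_k:=\frac{2xa_jj^2}\eta\,\frac{m_k}{w_j}.$$
Finally, $\sum_ky_k\le(2x/\eta)(J_0^3+32)\le Cx\eta^{-13}$. ∎

## 5. Optimality of the Integrated EX-CUSUM Algorithm

### 5.1 Controlling the False Alarm

**Theorem 5.1.** For every exploding law, every $\gamma>0$, and every integer $t\ge1$,
$$\gamma\,\mathsf P_\infty(\tau_\gamma\le t)\le\mathsf E_\infty\min(\tau_\gamma,t). \tag{7}$$
In particular, $\mathsf E_\infty\tau_\gamma\ge\gamma$ and $\mathsf P_\infty(\tau_\gamma\le t)\le t/\gamma$.

The proof fixes the final time and moves the hypothesized change point backward. The resulting process behaves like a submartingale when tested against increasing events. That such a property suffices for a maximal inequality is the idea behind the demimartingales of Newman and Wright [13].

*Proof.* Each $S_m^\nu$ is nondecreasing in $m$. So the indicator of $\{\tau_\gamma\le t\}$ is
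$$\varphi_t(X_1,\dots,X_t)=\mathbf 1\Big\{\max_{1\le\nu\le t}S^\nu_{t-\nu+1}\ge\gamma\Big\},\qquad\varphi_0=0 .$$
By (E1), $\varphi_t$ is nondecreasing. Put
$$p_t=\mathsf E_\infty\varphi_t,\qquad q_t=\mathsf E_\infty[S_t\varphi_t],\qquad\varphi'_{t-1}=\varphi_{t-1}(X_2,\dots,X_t),$$
with $p_0=q_0=0$.

We have $\varphi_t=\max\{\mathbf 1\{S_t\ge\gamma\},\varphi'_{t-1}\}$. Thus $\varphi_t-\varphi'_{t-1}$ is the indicator of an event on which $S_t\ge\gamma$. Since $\mathsf E_\infty\varphi'_{t-1}=p_{t-1}$,
$$q_t\ge\mathsf E_\infty[S_t\varphi'_{t-1}]+\gamma(p_t-p_{t-1}). \tag{8}$$

Fix $1\le k\le t$. Let $(Y_i)$ have law $\mathsf P$, and let $(U_i)$ be an independent i.i.d. sequence with law $G$. Then
$$\begin{aligned}\mathsf E_\infty[L_k\varphi'_{t-1}]&=\mathsf E\,\varphi_{t-1}(Y_2,\dots,Y_k,U_1,\dots,U_{t-k})\\&\ge\mathsf E\,\varphi_{t-1}(Y_1,\dots,Y_{k-1},U_1,\dots,U_{t-k})\\&=\mathsf E_\infty[L_{k-1}\varphi_{t-1}].\end{aligned}$$
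The inequality is (E2), applied conditionally on $(U_i)$. For $k=1$ it is an equality.

Summing over $k$ gives $\mathsf E_\infty[S_t\varphi'_{t-1}]\ge p_{t-1}+q_{t-1}$. With (8), this yields
$$q_t-q_{t-1}\ge p_{t-1}+\gamma(p_t-p_{t-1}).$$
Therefore
$$t=\mathsf E_\infty S_t\ge q_t\ge\gamma p_t+\sum_{s=0}^{t-1}p_s .$$
This is (7), because $\sum_{s=0}^{t-1}(1-p_s)=\mathsf E_\infty\min(\tau_\gamma,t)$. If $\mathsf E_\infty\tau_\gamma$ is finite, then $p_t\to1$, and (7) gives $\mathsf E_\infty\tau_\gamma\ge\gamma$. ∎

The rule $\tau_\gamma$ never stops later than EX-CUSUM with threshold $\log\gamma$. It therefore inherits the asymptotic optimality proved in [2], under the assumptions made there.

### 5.2 The Optimal Probability of a Timely Alarm

**Theorem 5.2.** For every exploding law and all $n\ge1$, $\gamma>0$, and $\varepsilon\in(0,1]$,
$$\mathsf P(S_n\ge\gamma)\le\beta_{\rm Lor}(\tau_\gamma,n)\le\beta^*(n,\gamma)\le\mathsf P(S_n\ge\varepsilon\gamma)+\varepsilon(1+\log n). \tag{9}$$
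If Condition 4.2 also holds, then
$$\beta^*(n,\gamma)\le\mathsf P(S_n\ge\varepsilon\gamma)+CB\varepsilon^{1/14}. \tag{10}$$

*Proof.* The three inequalities in (9) follow from (2), Theorem 5.1, and (4) with $m=n$ and $x=\varepsilon\gamma$. For (10), put $\eta=\varepsilon^{1/14}$. If $\eta>1/B$, the bound is trivial. Otherwise, apply (3) to the constants of Lemma 4.3 with $x=\varepsilon\gamma$. ∎

Under Condition 4.2, the problem is thus solved up to a constant factor in $\gamma$. For any prescribed additive error, there is an $\varepsilon$ depending only on that error and on $B$ such that $\tau_{\varepsilon\gamma}$ matches $\beta^*(n,\gamma)$ within that error at every deadline.

### 5.3 Lorden's and Pollak's Mean Delays

**Corollary 5.3.** For every exploding law with independent observations, every $\gamma>0$, and every $\varepsilon\in(0,1/20]$,
$$\mathrm{WADD}(\tau_{\varepsilon\gamma})\le\big(1+C\varepsilon\log^2(1/\varepsilon)\big)\inf_{\mathsf E_\infty\tau\ge\gamma}\mathrm{SADD}(\tau).$$

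*Proof.* Let $N$ denote $\tau_{\varepsilon\gamma}$ under $\mathsf P$. Discarding hypotheses that start before the change can only delay the alarm, so $\mathrm{WADD}(\tau_{\varepsilon\gamma})\le\mathsf EN$. Restarting the rule every $a$ observations also delays it. By independence, (E1), and (E2), it follows that $\mathsf P(N>ja)\le\mathsf P(N>a)^j$ for positive integers $a$ and $j$.

Take a competing rule, with $D$ as in Section 4.1 and $\bar D=\mathsf E_{\mathsf Q}D<\infty$. Put $\delta=\varepsilon(1+\log(1+1/\varepsilon))\le1/4$. We claim that
$$\mathsf P(N>(1+\varepsilon)s)\le\mathsf Q(D>s)+\delta\qquad\text{for all }s\ge0 .$$
This is trivial for $s<1$. For $s\ge1$, use (4) with $x=\varepsilon\gamma$, $m=\lfloor s\rfloor$, and $n=m+\lfloor\varepsilon m\rfloor$.

For $a=\lfloor4(1+\varepsilon)\bar D\rfloor$, the claim and Markov's inequality give $\mathsf P(N>a)\le1/2$. Splitting the tail integral of $N$ at $Ja$, for a positive integer $J$, gives
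$$\mathsf EN\le(1+\varepsilon)\bar D\,(1+4J\delta+8\cdot2^{-J}).$$
Take $J=\lceil\log_2(1/\varepsilon)\rceil$. ∎

### 5.4 Unknown Trajectories

Let $\Theta$ be a convex family of exploding laws with the same $G$, such as the finite mixtures of any collection of trajectories. Unlike in [5], no member needs to be stochastically smallest. Put
$$v_n(x)=\inf_{\mathsf P\in\Theta}\mathsf P(S_n\ge x),$$
where each law is used with its own likelihood ratios.

**Theorem 5.4.** Fix $n\ge1$, $\gamma>0$, and $\varepsilon\in(0,1]$. There is one rule $\tau$ with $\mathsf E_\infty\tau\ge\gamma$ such that
$$\beta_{\rm Lor}(\tau,n)\ge v_n(2\gamma/\varepsilon)-\varepsilon\qquad\text{for every }\mathsf P\in\Theta .$$
Conversely, every rule with $\mathsf E_\infty\tau\ge\gamma$ satisfies
$$\inf_{\mathsf P\in\Theta}\beta_{\rm Pol}(\tau,n)\le v_n(\varepsilon\gamma)+\varepsilon(1+\log n).$$

*Proof.* The converse follows from (9). For the first statement, put $x=2\gamma/\varepsilon$. Let $\mathcal K$ be the set of $(\psi_1,\dots,\psi_n)\in\bigoplus_{k\le n}L^2(G^k)$ with $0\le\psi_k\le1$ and
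$$\mathsf E_\infty\max_{k\le n,\ \nu+k-1\le t}\psi_k(X_\nu,\dots,X_{\nu+k-1})\le t/x\qquad\text{for all }t\ge1 .$$
This set is bounded, closed, and convex, hence weakly compact.

The payoff $\mathsf E\psi_n=\mathsf E_\infty[L_n\psi_n]$ is affine in $\psi$ and in $\mathsf P$. It is norm continuous on $\mathcal K$ by dominated convergence. Being affine, it is then weakly continuous there. By Theorem 5.1, for each $\mathsf P\in\Theta$ the functions $\psi_k=\mathbf 1\{S_k\ge x\}$ form an element of $\mathcal K$.

Fan's minimax theorem [19] permits exchanging the maximum and the infimum for a concave–convex payoff that is upper semicontinuous on a compact convex maximizing set. So some $\psi\in\mathcal K$ has $\mathsf E\psi_n\ge v_n(x)$ for all $\mathsf P\in\Theta$.

Stop at the first $t$ for which $\psi_k(X_{t-k+1},\dots,X_t)\ge\varepsilon$ for some $k\le\min(n,t)$. Markov's inequality gives $\mathsf P_\infty(\tau\le t)\le t/(2\gamma)$, and hence $\mathsf E_\infty\tau\ge\gamma$. Also,
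$$\beta_{\rm Lor}(\tau,n)\ge\mathsf P(\psi_n\ge\varepsilon)\ge\mathsf E\psi_n-\varepsilon .\qquad∎$$

### 5.5 Sharpness

**The false alarm bound can be an equality.** Let $G$ be uniform on $(0,1)$. Let the post-change observations be independent and uniform on $(a_k,1)$, where $0\le a_1\le a_2\le\dots<1$. Then $\mathsf P$-almost surely $L_k=y_k:=\prod_{i\le k}(1-a_i)^{-1}$. For $\gamma=y_1+\dots+y_n$, the rule $\tau_\gamma$ surely detects within $n$ observations. By (3), every rule with this property has mean time to a false alarm at most $\gamma$. Hence $\mathsf E_\infty\tau_\gamma=\gamma$.

For $a_k=1-p$, this is the familiar mean waiting time $p^{-1}+\dots+p^{-n}$ for a run of $n$ successes. For general $a_k$, the sum is a discrete analogue of the integral in Shepp's covering criterion [16].

**The logarithm in (9) is necessary.** Let $n\ge2$, $H_n=\sum_{j\le n}1/j$, and $\gamma=n^2$. Take independent binary observations with $G\{1\}=1/\gamma$ and
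$$\mathsf P(X_k=1)=\frac1{(n-k+1)H_n}\qquad(k\le n),$$
held constant for $k\ge n$. This process is exploding in the sense of [2]. Stopping at the first $1$ meets the false alarm constraint and is timely with probability $1-e^{-1}+o(1)$ as $n\to\infty$.

With probability $2e^{-1}+o(1)$, at most one of $X_1,\dots,X_n$ equals $1$. In that case $S_n\le n+\gamma/H_n<3\gamma/H_n$. For $\varepsilon=3/H_n$ we obtain
$$\beta^*(n,\gamma)-\mathsf P(S_n\ge\varepsilon\gamma)\ge e^{-1}-o(1).$$
So $1+\log n$ cannot be replaced by $o(\log n)$.

**The exploding property cannot be dropped.** Take binary observations with $G\{1\}=n^{-2}$. After the change, let the first observation be $1$ and the others be i.i.d. with law $G$. Then (E1) holds, (E2) fails, and $S_n=n^3$.

Let $K$ be the number of ones among the last $n$ observations at time $\tau$. By (5), $\mathsf Q(D\le n)=n^2\mathsf E_\infty K/\mathsf E_\infty\tau$. Now $K-1$ is at most the number of pairs $i<j<i+n$ with $i\le\tau$ and $X_i=X_j=1$. The mean number of such pairs is at most $n^{-3}\mathsf E_\infty\tau$. Hence $\beta^*(n,\gamma)\le n^2/\gamma+1/n$. For $\gamma=n^{5/2}$ this tends to zero, although $S_n/\gamma\to\infty$.

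## 6. Gaussian Signals: Warning Before Impact

Let $T<\infty$ be the time from the appearance of the object to impact. Let $\mu:[0,T)\to[0,\infty)$ be known, nondecreasing, and right-continuous. It may be unbounded. Under $\mathsf P_\infty$, the observation $Y$ is a standard Brownian motion. Under $\mathsf P_\nu$, for $\nu\ge0$, it has the additional drift $\mu(t-\nu)$ on $[\nu,\nu+T)$.

Algorithms are stopping times of the right-continuous filtration of $Y$. The criteria of Section 2.3 are used with a deadline $a\in(0,T]$, and $\beta_{\rm Lor}$ conditions on the path up to $\nu$. They involve only the path strictly before impact.

Put $V(s)=\int_0^s\mu(r)^2dr$ and
$$L^\nu(s)=\exp\Big(\int_0^s\mu(r)\,dY_{\nu+r}-\frac{V(s)}2\Big),\qquad S^\nu(a)=\int_0^{\min(a,T)}L^\nu(s)\,ds .$$
Integration by parts gives
$$\int_0^s\mu(r)\,dY_{\nu+r}=\int\big(Y_{\nu+s}-Y_{\nu+\min(r,s)}\big)\,\mu(dr), \tag{11}$$
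where the Stieltjes measure $\mu(dr)$ has mass $\mu(0)$ at zero. So $L^\nu(s)$ is jointly continuous on $[0,\infty)\times[0,T)$. We omit the index $\nu$ when it is zero. The algorithm is
$$\tau_\gamma=\inf\{t:\ S^\nu(t-\nu)>\gamma\text{ for some }\nu\in[0,t]\}.$$
By continuity, $\{\tau_\gamma<t\}$ is a countable union of events determined before time $t$, so $\tau_\gamma$ is a stopping time.

### 6.1 The Optimal Probability of Warning

**Theorem 6.1.** For every signal $\mu$ as above, every $\gamma>0$, and every $a\in(0,T]$,
$$\mathsf E_\infty\tau_\gamma\ge\gamma,\qquad\beta_{\rm Lor}(\tau_\gamma,a)\ge\mathsf P(S(a)>\gamma).$$
If $b=\log(\gamma/a)\ge4$, then
$$\beta^*(a,\gamma)\le\mathsf P(S(a)>\gamma)+\frac{C\log b}{\sqrt b}. \tag{12}$$

The same level $\gamma$ appears in both bounds, and the error does not depend on $\mu$.

For the proof we measure time by signal energy. Under $\mathsf P$, $\log L(s)=W(V(s))+V(s)/2$ for a standard Brownian motion $W$. For $0<v<V(T)$, let $s(v)$ be the unique solution of $V(s)=v$, and define
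$$h(v)=\log\big(\mu(s(v))^2\big)-v/2 .$$
Where $v=V(s)>0$,
$$L(s)=\mu(s)^2e^{W(v)-h(v)},\qquad L(s)\,ds=e^{W(v)-h(v)}\,dv. \tag{13}$$

**Lemma 6.2.** For $2\le r<V(a)$, let
$$\Gamma_r=\sup\{W(v)-h(v):\ r\le v<\min(2r,V(a))\}.$$
Then $\Gamma_r$ has a density bounded by $r^{-1/2}$. Moreover, $S(a)\ge e^{\Gamma_r}/(2r)$ outside an event of probability at most $C/r$.

*Proof.* The function $h(v)+v/2$ is nondecreasing, so $\Gamma_r$ is finite. It is the sum of $W(r)$ and an independent variable, which gives the density bound.

Suppose that $|W(v)-W(v')|\le\log r$ for all $v\in[r,2r]$ and $v'\in[v-1,v]$. By the reflection principle and a union bound over $O(r)$ intervals of length two, this fails with probability at most $C/r$. For $r\le v<\min(2r,V(a))$ and $v'\in[v-1,v]$, we also have $h(v')\le h(v)+1/2$. Integrating (13) over $[v-1,v]$ gives $S(a)\ge e^{W(v)-h(v)}/(2r)$. Now take the supremum over $v$. ∎

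*Proof of Theorem 6.1.* *Detection.* If $S^\nu(a)>\gamma$, then $S^\nu(a')>\gamma$ for some $a'<a$, and so $\tau_\gamma<\nu+a$. The event $\{S^\nu(a)>\gamma\}$ is independent of the path up to $\nu$.

*False alarms.* Let $\Delta=1/N$ for a positive integer $N$, and observe the increments of $Y$ over intervals of length $\Delta$. Consider the discrete model with $G=\mathcal N(0,\Delta)$ and independent post-change laws $\mathcal N(\Delta\mu(k\Delta),\Delta)$ for $0\le k\Delta<T$, held constant afterward. It is exploding. Let $\sigma_N$ be $\Delta$ times its stopping time (1) at threshold $\gamma/\Delta$. By Theorem 5.1, for integer $t$,
$$\gamma\,\mathsf P_\infty(\sigma_N\le t)\le\mathsf E_\infty\min(\sigma_N,t).$$

The discrete likelihood ratios are those of the signal $\mu(\Delta\lfloor\cdot/\Delta\rfloor)$. On the right side of (11), this replaces $r$ in the integrand by $\Delta\lceil r/\Delta\rceil$. They therefore converge to $L^\nu(s)$ pathwise, uniformly on compact subsets of $[0,\infty)\times[0,T)$.

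If $\tau_\gamma<u$ for a real $u$, then $S^\nu(a')>\gamma$ for some $a'<T$ with $\nu+a'<u$. Convergence of Riemann sums gives $\sigma_N<u$ for all large $N$. Thus $\limsup_N\sigma_N\le\tau_\gamma$. Fatou's lemma, applied to both sides, yields
$$\gamma\,\mathsf P_\infty(\tau_\gamma<t)\le\mathsf E_\infty\min(\tau_\gamma,t).$$
Letting $t\to\infty$ gives $\mathsf E_\infty\tau_\gamma\ge\gamma$.

*Converse.* As before, assume $\gamma\le\mathsf E_\infty\tau<\infty$. Let $y\ge0$ be deterministic and right-continuous, and put $\rho=\mathsf P(L(s)>y(s)\text{ for some }s<a)$. Changing measure at $\tau$ gives
$$\big(\beta_{\rm Pol}(\tau,a)-\rho\big)\,\mathsf P_\infty(\tau\ge\nu)\le\mathsf E_\infty[y(\tau-\nu);\ \nu\le\tau<\nu+a].$$
Here Girsanov's theorem is applied up to time $\nu+a'$, and then $a'\uparrow a$. Integrating over $\nu$, we obtain
$$\beta_{\rm Pol}(\tau,a)\le\rho+\frac1\gamma\int_0^ay(s)\,ds. \tag{14}$$

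Let $r_j=2^{j-1}b$ for $j\ge0$, and choose
$$y(s)=\begin{cases}e^{3b/4},&V(s)<b/2,\\ \gamma\mu(s)^2/r_j^2,&r_j\le V(s)<2r_j .\end{cases}$$
The last term of (14) is at most $e^{-b/4}+4/b$.

Under $\mathsf P$, the process $L$ is a submartingale with mean $e^{V(s)}$. By Doob's inequality, it crosses $y$ while $V(s)<b/2$ with probability at most $e^{-b/4}$.

By (13), a crossing while $r_j\le V(s)<2r_j$ implies $\Gamma_{r_j}>\log\gamma-2\log r_j$. If also $S(a)\le\gamma$, then outside the exceptional event of Lemma 6.2 we have $\Gamma_{r_j}\le\log\gamma+\log(2r_j)$. The density bound now gives
$$\rho\le\mathsf P(S(a)>\gamma)+e^{-b/4}+\sum_{j\ge0}\Big(\frac{\log(2r_j^3)}{\sqrt{r_j}}+\frac C{r_j}\Big).$$
The sum is at most $C\log b/\sqrt b$, which proves (12). ∎

### 6.2 A Necessary and Sufficient Condition

**Theorem 6.3.** For every signal $\mu$ as above, exactly one of the following holds.

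1. $\int_0^TL(s)\,ds=\infty$ almost surely under $\mathsf P$. For every $\gamma$, the rule $\tau_\gamma$ meets the false alarm constraint and stops strictly before impact with probability one, for every change point.
2. $\int_0^TL(s)\,ds<\infty$ almost surely under $\mathsf P$. Then $\beta^*(T,\gamma)\to0$ as $\gamma\to\infty$.

The first case holds if and only if $V(T)=\infty$ and, almost surely, $W(v)>h(v)$ for arbitrarily large $v$.

*Proof.* If $V(T)<\infty$, then $L$ is almost surely bounded and $S(T)<\infty$. If $V(T)=\infty$, then (13) shows that $\{S(T)=\infty\}$ is a tail event for the increments of $W$. Its probability is therefore zero or one. Both conclusions now follow from Theorem 6.1.

For the criterion, let $V(T)=\infty$ and apply Lemma 6.2 with $a=T$ and $r=2^j$. By the Borel–Cantelli lemma, almost surely for all large $j$,
$$|\Gamma_r|>2\log r\qquad\text{and}\qquad S(T)\ge e^{\Gamma_r}/(2r).$$
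If $W(v)>h(v)$ for arbitrarily large $v$, then $\Gamma_r>2\log r$ for infinitely many $j$. Hence $S(T)\ge r/2$ for arbitrarily large $r$, and $S(T)=\infty$.

Otherwise $\Gamma_r<-2\log r$ for all large $j$. The interval $[r,2r)$ then contributes at most $1/r$ to the integral of (13), and $S(T)<\infty$. ∎

For regular boundaries the criterion is an explicit integral test. Suppose that $V(T)=\infty$, and that $h(v)/\sqrt v$ is continuous, positive, and nondecreasing for large $v$. By Kolmogorov's test [7], $W$ exceeds $h$ at arbitrarily large times, and so warning is certain, if and only if
$$\int^\infty\frac{h(v)}{v^{3/2}}\exp\Big(-\frac{h(v)^2}{2v}\Big)\,dv=\infty .$$

### 6.3 Power Laws and the Failure of EX-CUSUM

Let $T=1$ and $\mu(s)=c(1-s)^{-\alpha}$, with $c,\alpha>0$. This describes an object moving at constant speed whose amplitude is an inverse power of its distance.

When the first case of Theorem 6.3 holds, put $U_\gamma=1-\inf\{a:S(a)>\gamma\}$. The rule $\tau_\gamma$ gives a warning time at least $U_\gamma$ in distribution. By (12), no rule meeting the false alarm constraint improves any tail probability of $U_\gamma$ by more than $o(1)$ in the worst case. In the table, $\xi$ is a standard normal variable.

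| Signal | Warning as $\gamma\to\infty$ | Warning time |
|---|---|---|
| $\alpha<1/2$ | probability tends to $0$ | none |
| $\alpha=1/2,\ c^2<2$ | probability tends to $0$ | none |
| $\alpha=1/2,\ c^2=2$ | certain | $\log(1/U_\gamma)/(\log\gamma)^2\Rightarrow1/(2\xi^2)$ |
| $\alpha=1/2,\ c^2>2$ | certain | $U_\gamma=\gamma^{-2/(c^2-2)+o(1)}$ a.s. |
| $\alpha>1/2$ | certain | $U_\gamma^{2\alpha-1}\sim c^2/((4\alpha-2)\log\gamma)$ a.s. |

For $\alpha<1/2$ the energy $V(1)$ is finite. For $\alpha>1/2$ we have $h(v)=-v/2+O(\log v)$, so $\log S(a)\sim V(a)/2$ almost surely as $a\uparrow1$. For $\alpha=1/2$,
$$S(1-e^{-r})=\int_0^r\exp\big(c\widetilde W(t)+(c^2/2-1)t\big)\,dt$$
for a standard Brownian motion $\widetilde W$. The rows with $c^2\ne2$ follow from the strong law. For $c^2=2$, Brownian scaling and Laplace's method show that $r^{-1/2}\log S(1-e^{-r})$ converges in law to $\sqrt2\max_{[0,1]}\widetilde W$, which has the law of $\sqrt2|\xi|$. This gives the remaining row.

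For $\alpha=1/2$, the information $V(1)/2$ is infinite for every $c$. Equating the accumulated information to $\log\gamma$ would predict a warning time of $\gamma^{-2/c^2}$. The table shows that this prediction fails for every $c$.

The critical value $c^2=2$ is already known in a non-sequential problem. After time reversal, it corresponds to the amplitude $2c=\sqrt8$ in the singularity theorem of Davis and Monroe [3] (see also [18]). It is also the critical value in Kahane's multiplicative chaos [8]. In that problem the whole path is observed. Here the alarm must precede the singularity.

**Proposition 6.4.** Let $\mu(s)=c(1-s)^{-1/2}$ with $0<c^2<8$. The continuous-time EX-CUSUM rule
$$\tau^{\rm ec}_A=\inf\{t:\ \log L^\nu(t-\nu)>A\text{ for some }\nu\ge0\text{ with }0\le t-\nu<1\}$$
satisfies $\sup_A\mathsf E_\infty\tau^{\rm ec}_A<\infty$.

*Proof.* Choose $c'\in(c/2,\sqrt2)$, and suppose that the actual signal has amplitude $c'$. At the true change point, the statistic designed for $c$ equals
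$$\log L^\nu(1-e^{-r})=c\widetilde W(r)+c(c'-c/2)r,$$
which tends to infinity almost surely. So for every $A$, the rule $\tau^{\rm ec}_A$ surely detects the signal of amplitude $c'$ before impact.

Since $c'^2<2$, that signal falls under the second case of Theorem 6.3. Hence there is a $\gamma_0$ such that no rule with $\mathsf E_\infty\tau\ge\gamma_0$ detects it surely. Thus $\mathsf E_\infty\tau^{\rm ec}_A<\gamma_0$ for all $A$. ∎

For $2\le c^2<8$, no threshold allows EX-CUSUM to meet a large false alarm constraint. The integrated algorithm meets every such constraint and warns with probability one.

## 7. Conclusions

For exploding processes, the optimal probability of a timely alarm is determined by the running sum of the likelihood ratios. The characterization holds up to a logarithm of the deadline in the false alarm level, and up to a constant factor under Condition 4.2. For known nondecreasing signals in Gaussian white noise it is asymptotically exact, and it identifies the objects that can surely be detected before impact.

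We have not shown that the algorithm is exactly optimal at a fixed $\gamma$ in general. The rule for unknown trajectories in Theorem 5.4 comes from a minimax argument, and an efficient construction remains open.
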